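# The Communication Cost of Converging to a Common Point in Decentralized Nonconvex Optimization with Unlimited Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized nonconvex algorithms with local updates drive time-averaged squared gradients and consensus errors to zero at rate $O(1/K)$ in the number $K$ of communication rounds. Such bounds do not imply that the agents ever settle on a common point. We determine the best possible rate when they must. Local computation is unrestricted: each agent knows its whole objective, and only the number of bits per message is limited. For objectives with Lipschitz gradients in dimension $n\ge5$, the optimal rate for the gradient norm is $K^{-2/(n-1)}$. Convergence to a common point is compatible with the $O(1/K)$ squared rate if and only if $n\le5$. If the agents have different orders of smoothness, the optimal rate is $K^{-p/(n-1)}$, where $p\le n$ is the order of the *second* least smooth agent. With a fixed number of finite-precision local updates, the least smooth agent limits the rate instead. The lower bound holds for all randomized protocols, under arbitrarily small heterogeneity, and on problems whose stationary points are all global minimizers. A deterministic protocol attains it without a logarithmic loss and makes all agents converge to one global minimizer.

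## I. Introduction

In decentralized optimization, agents minimize the average of their private objectives by exchanging messages with their neighbors. Because communication is often the scarce resource, many algorithms perform several local updates per round [1]–[3].

Liu, Wang, and Wang [1] point out that guarantees on the network average are not enough, since each agent has to deploy its own variable. They set the goal of making every agent converge to a common stationary point in the general nonconvex setting. Their algorithm MILE sends one vector per round, and they prove $O(1/K)$ bounds on the time averages of both the squared gradient and the consensus error. Two gaps remain between this goal and existing theory.

- **No Common Limit:** Agents with vanishing gradients and vanishing disagreement can still wander together forever. Particular methods are known to have nonconvergent trajectories [4], [5]. Convergence of the whole sequence is usually proved under a Kurdyka–Łojasiewicz (KL) inequality [6], [7]. This leaves open whether a better protocol could do without it.

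- **Restricted Lower Bounds:** Standard lower bounds for local updates restrict the points that agents may compute [8], [9]. Oracle lower bounds say nothing once the number of local evaluations is unlimited.

We resolve the problem of converging to a common point with no restriction on local computation. The main **contributions** are as follows.

- **Impossibility for Every Protocol:** Under the assumptions of [1], and for $n\ge5$, no protocol with messages of bounded length has both convergent iterates and a prescribed gradient rate $o(K^{-2/(n-1)})$ (Theorem 2). For $n\ge6$, a common limit is therefore incompatible with the $O(1/K)$ squared rate. Identical objectives would require no communication, yet the bound holds for arbitrarily small heterogeneity.

- **Matching Protocol:** A deterministic protocol attains the rate $O(K^{-2/(n-1)})$. Its agents agree in every round and converge to a global minimizer, with no KL or coercivity assumption (Theorem 1).

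- **The Exact Value of Local Updates:** With unequal orders of smoothness, the optimal exponent is set by the second least smooth agent. Local updates can absorb the roughness of one agent, but not of two. No fixed number of finite-precision local updates achieves this saving (Corollary 2).

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and for the norm it induces on derivative tensors. We put $m=n-1$, $Q=[-1,1]^m$, and $(t)_+=\max\{t,0\}$. A property holds *near* a set if it holds on a neighborhood of that set. Constants in $O(\cdot)$ may depend on the instance, but not on the round or the phase.

### B. Problem Settings

A network of $N\ge2$ agents considers
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where $f_i$ is private to agent $i$. Fix $L>0$. For an integer $q\ge2$, let $\mathcal S_q$ be the class of functions whose derivatives of orders $1,\dots,q-1$ exist and are $L$-Lipschitz. Note that $\mathcal S_{q+1}\subset\mathcal S_q$.

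**Assumption 1.** We have $f_i\in\mathcal S_{p_i}$ for known integers $2\le p_1\le p_2\le\dots\le p_N$.

**Assumption 2.** The set $\mathcal X^*$ of global minimizers of $f$ is nonempty. The minimum value is denoted by $f^*$.

**Assumption 3.** The communication graph is undirected, connected, and known to the agents.

Throughout, $p:=p_2$ is the second smallest order. When all $p_i=2$, Assumptions 1 and 2 are those of [1].

**Definition 1.** In each round $k=1,2,\dots$ of a *protocol*, agent $i$ sends $b$ bits to each neighbor and then selects an iterate $x_i(k)\in\mathbb R^n$. Its messages and iterates are arbitrary measurable functions of $f_i$, the messages it has received, and a random seed shared by all agents.

The integer $b\ge1$ is fixed. For example, $b=64n$ allows one floating-point vector. Some limit on precision is necessary, because one exact real number can encode an entire objective. Counting bits in optimization goes back to Tsitsiklis and Luo [10].

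## III. Algorithm Description

Agent 1, the least smooth, acts as a leader. Messages are self-delimiting and are relayed along a spanning tree. The protocol runs in phases $s=1,2,\dots$ with
$$\epsilon=2^{-s},\qquad \Delta=\epsilon^{1-3/(2n)},\qquad \varrho=\min\{1,(\epsilon/(8L))^{1/(p-1)}\}.$$
It uses two routines.

**Sketch$(E,\delta)$.** Each agent $i\ge2$ describes a continuous function within $\delta$ of $f_i$ on the cube $E$. The leader knows $f_1$ exactly, so it obtains $f$ on $E$ up to error $\delta$.

**Descend$(x)$.** The leader repeats three steps.

1. If there is no anchor $a$ yet, or if $\|x-a\|>\varrho$, it announces a rounded point $a$ with $\|x-a\|\le\varrho/2$. Each agent $i\ge2$ returns the Taylor polynomial $T_i$ of $\nabla f_i$ at $a$, of degree $p-2$. The coefficients are rounded so that $T_i$ changes by at most $\epsilon/8$ on the unit ball around $a$.
2. It computes
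$$g=\frac1N\Big(\nabla f_1(x)+\sum_{i\ge2}T_i(x)\Big).\tag{2}$$
3. If $\|g\|\le\epsilon$, it returns $x$. Otherwise it performs the local update $x\leftarrow x-g/L$.

Fix an enumeration of the closed unit cubes of the integer lattice. Also fix an order on the $2^n$ closed half-size subcubes of a cube.

> **Algorithm 1** (phase $s$)
>
> 1. Sketch every unit cube of $[-s,s]^n$ with error $\Delta$. Call the result $\hat f$, using any one of the sketches on shared faces. Put $\hat f^*=\inf\hat f$ and $G_s=\{x\in[-s,s]^n:\hat f(x)\le\hat f^*+2\Delta\}$.
> 2. Let $E_0$ be the first unit cube of $[-s,s]^n$ that meets $G_s$. For $j<s$, let $E_{j+1}$ be the first subcube of $E_j$ that meets $G_s$. Pick $z\in E_s\cap G_s$.
> 3. For $j=0,\dots,s$, sketch the $2n$ faces of $E_j$ with error $2^{-j}\epsilon$. Let $z_j\in\partial E_j$ attain the smallest sketched value.
> 4. Run Descend from $z$, and from every $z_j$ with $\hat f(z_j)\le\hat f^*+4\Delta$.
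> 5. Let $w_s$ be the returned point closest to $z$. Broadcast it with rounding error at most $\epsilon/L$.

All agents start at $0$ and keep their iterate fixed during a phase. They know the delays in the tree, so they can adopt each broadcast point in the same round.

## IV. Convergence Analysis

### A. Cost of the Two Routines

We use the entropy bound of Kolmogorov and Tikhomirov [11]. Consider the functions on $[0,1]^d$ whose derivatives up to order $p-1$ are bounded and Lipschitz with a fixed constant. This class has a $\delta$-net in the supremum norm whose cardinality has logarithm $O(1+\delta^{-d/p})$.

**Lemma 1.** Let $E\subset[-s,s]^n$ be an axis-parallel $d$-dimensional cube of side $\ell\le1$, and let $4^{-s}\le\delta\le1$. Then Sketch$(E,\delta)$ needs $O(s+(\ell^p/\delta)^{d/p})$ bits.

*Proof.* Subtract from $f_i$ its Taylor polynomial of degree $p-1$ at a vertex of $E$. The coefficients are $O(s^2)$, so $O(s)$ bits describe this polynomial to within $\delta/2$ on $E$. Rescale the remainder to $[0,1]^d$ and divide it by $L\ell^p$. By Taylor's theorem it lies in the class above, with a constant depending only on $n$ and $p$. The agent sends its index in a $\delta/(2L\ell^p)$-net. ∎

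**Lemma 2.** Let $D=f(x)-f^*$. Descend$(x)$ returns a point $w$ with $\|\nabla f(w)\|\le5\epsilon/4$. Its polygonal path has length at most $4D/\epsilon$, and $f\le f(x)$ along this path. It uses at most $1+8D/(\epsilon\varrho)$ anchors.

*Proof.* The Taylor error is at most $L\varrho^{p-1}\le\epsilon/8$, so (2) is within $\epsilon/4$ of the true gradient. If $\|g\|>\epsilon$ at a point $x'$ and $0\le t\le1/L$, then
$$f(x'-tg)\le f(x')-\tfrac34t\|g\|^2+\tfrac L2t^2\|g\|^2\le f(x')-\tfrac\epsilon4\|tg\|.$$
This gives both claims about the path. Each step is longer than $\epsilon/L$, so the routine stops. The path advances by at least $\varrho/2$ between consecutive anchors. ∎

### B. Consensus and Optimality Analysis

Steps 1 and 2 slowly single out one global minimizer. The difficulty is to make the gradient small without leaving its vicinity. If a small cube around this minimizer has no minimizer on its boundary, the boundary eventually traps the descent. Otherwise a very accurate starting point can be found on the boundary, which has only $n-1$ dimensions.

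**Theorem 1.** Let Assumptions 1–3 hold and let $n\ge\max\{5,p\}$. Under Algorithm 1, $x_1(k)=\dots=x_N(k)$ for all $k$. This sequence converges to a point of $\mathcal X^*$, and
$$\|\nabla f(x_i(k))\|=O\big(k^{-p/(n-1)}\big).$$

*Proof.* See Appendix A. ∎

## V. Lower Bound with Unlimited Local Updates

In this section $n\ge5$, so $m\ge4$. We write $x=(u,y)\in\mathbb R\times\mathbb R^m$.

The hard objective has infinitely many levels. At level $j$ it slopes in the $u$-direction, with sign $(-1)^j$, except inside a thin flat channel. An agent that keeps $u$ nearly fixed must find this channel at every other level to make its gradient small. The position of the channel is the intersection of two privately held sets.

The construction must create no other stationary point, because agents could find such a point and stay there. Section V-A supplies the tool for this, Section V-B builds the objective, and Sections V-C and V-D give the results.

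### A. Splitting a Landscape Between Two Agents

For a vector $z$ of any dimension, define
$$H(z)=\sum_l(|z_l|-1)_+^{p+1}.\tag{3}$$
Then $H\in C^p$ and $\langle\nabla H(z),z\rangle\ge H(z)$. Both $H$ and $\nabla H$ vanish exactly when $\|z\|_\infty\le1$.

Given an integer $\nu\ge2$, divide $\frac12Q$ into $M=\nu^m$ equal cubes. Let $C$ be the set of their centers, and put $\rho=1/(8\nu)$. The cubes $c+3\rho Q$, $c\in C$, are disjoint and lie in $\frac12Q$. Call a pair $A,B\subseteq C$ *valid* if $A\cap B$ has exactly one element, denoted by $c(A,B)$.

**Lemma 3.** For each $\nu$, there are $\kappa\in(0,1]$ and $C^p$ functions $\mu^1_A,\mu^2_B$ on $\mathbb R^m$, indexed by $A,B\subseteq C$ and supported in $3Q$, with the following property. If $(A,B)$ is valid, $c=c(A,B)$, and $\mu=\mu^1_A+\mu^2_B$, then:

- (a) for $y\in Q$, $\nabla\mu(y)=0$ if and only if $y\in c+\rho Q$;
- (b) $\langle\nabla\mu(y),y-c\rangle\ge\kappa H((y-c)/\rho)$ on $c+2\rho Q$;
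- (c) $\langle\nabla\mu(y),y\rangle\ge0$ on $2Q\setminus Q$.

*Proof.* Write $y=(v,w)\in\mathbb R^{m-2}\times\mathbb R^2$.

We use the standard operation of *pushing* a point $a$ to a point $a'$. This is the time-one flow of the vector field $\chi\cdot(a'-a)$, where the $C^\infty$ cutoff $\chi$ equals $1$ near the segment $[a,a']$. It is a diffeomorphism, and it is a translation near $a$. It is the identity outside a compact set, which can be placed in any given neighborhood of the segment.

*Step 1: Sheets.* Since $m-2\ge2$, we can choose distinct points $v_c$, $c\in C$, with $\|v_c\|=1/4$ and $(v_c,0)\notin C$. Choose disjoint closed balls $D_c\subset\{\|v\|<1/2\}$ centered at these points, so small that $D_{c'}$ misses $[0,v_c]$ whenever $c'\ne c$. Let $\Phi_c$ push $v_c$ to $0$ while being the identity near $\{\|v\|\ge1/2\}\cup\bigcup_{c'\ne c}D_{c'}$.

For $A\subseteq C$, take a $C^\infty$ function $\omega_A\ge0$ whose zero set is exactly $\{\|v\|\ge1/2\}\cup\bigcup_{c\in A}D_c$. Scale it so that $\omega_A\le1/4$ and $\|\nabla\omega_A\|\le1/4$. Choose distinct unit vectors $e_A\in\mathbb R^2$, and define
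$$\sigma_A=\omega_Ae_A,\qquad \Sigma_A=\{(v,\sigma_A(v)):v\in\mathbb R^{m-2}\}.$$
Distinct sheets $\Sigma_A$ and $\Sigma_{A'}$ meet only where $\omega_A(v)=\omega_{A'}(v)=0$.

*Step 2: Gluing.* Fix $B$. For each $A$ such that $(A,B)$ is valid, attach the map $(v,w)\mapsto\Phi_{c(A,B)}(v)$ to $\Sigma_A$. Attach the map $(v,w)\mapsto v$ to $\mathbb R^m\setminus\operatorname{int}Q$.

We claim that whenever two of these closed sets share a point $(v,w)$, their maps agree near it. If $\|v\|\ge1/2$, all the maps equal $v$ nearby. Otherwise the point lies in $\operatorname{int}Q$, so the two sets are sheets $\Sigma_A$ and $\Sigma_{A'}$, and $v\in D_c$ for some $c\in A\cap A'$. If $c\in B$, both maps are $\Phi_c$. If $c\notin B$, both equal $v$ near $D_c$. This proves the claim.

Thus every point has a neighborhood that meets only the sets containing that point, and on which their maps coincide. A partition of unity subordinate to these neighborhoods gives a $C^\infty$ map $\Gamma_B:\mathbb R^m\to\mathbb R^{m-2}$ that equals each attached map near its set.

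*Step 3: Common coordinates.* Push the points $c\in C$ to $(v_c,0)$ one at a time, along polygonal paths in $\operatorname{int}Q$ that avoid the other points. We obtain a diffeomorphism $\Psi_0$ that is a translation near each $c$ and is the identity outside a compact subset of $\operatorname{int}Q$.

By compactness and the finiteness of $C$, some $\delta\in(0,\rho]$ satisfies all of the following:

- $\Psi_0$ is a translation on each $c+2\delta Q$;
- $\|v-v_c\|_\infty\le2\delta$ implies $v\in D_c$ and $\Phi_c(v)=v-v_c$;
- for valid $(A,B)$, $\|w-\sigma_A(v)\|_\infty\le2\delta$ implies $\Gamma_B(v,w)=\Phi_{c(A,B)}(v)$.

Let $\Lambda$ be the time-$\ln(\rho/\delta)$ flow of $-\sum_c\chi_c(y)(y-c)$, where the cutoff $\chi_c$ equals $1$ on $c+2\rho Q$ and is supported in $c+3\rho Q$. The diffeomorphism $\Psi=\Psi_0\circ\Lambda$ depends on neither $A$ nor $B$. It is the identity outside $Q$, and
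$$\Psi(y)=(v_c,0)+\tfrac\delta\rho(y-c)\quad\text{on }c+2\rho Q.\tag{4}$$

*Step 4: The functions.* Consider
$$\tilde\mu(v,w)=H\Big(\frac{w-\sigma_A(v)}\delta\Big)+\kappa H\Big(\frac{\Gamma_B(v,w)}\delta\Big).\tag{5}$$
Choose $\kappa\in(0,1]$ so that, for every $B$, the second term has gradient norm below $1/\delta$ on $Q$. Define $\mu_A^1$ and $\mu_B^2$ by composing the two terms with $\Psi$ and multiplying by a cutoff that equals $1$ near $2Q$ and is supported in $3Q$.

Let $(A,B)$ be valid and let $(v,w)\in Q$. If $\|w-\sigma_A(v)\|_\infty\ge2\delta$, the first term has gradient norm at least $1/\delta$, so $\nabla\tilde\mu\ne0$.

Otherwise the second term is locally $\kappa H(\Phi_c(v)/\delta)$, which does not depend on $w$. Then $\nabla_w\tilde\mu=0$ forces $\|w-\sigma_A(v)\|_\infty\le\delta$, where the whole gradient of the first term vanishes. Since $\Phi_c$ is a diffeomorphism, $\nabla_v\tilde\mu=0$ then forces $\|v-v_c\|_\infty\le\delta$. There $\sigma_A=0$, because $c\in A$. Hence every critical point in $Q$ lies in $(v_c,0)+\delta Q$.

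On $(v_c,0)+2\delta Q$ we have $\tilde\mu=H(w/\delta)+\kappa H((v-v_c)/\delta)$. Together with (4), this proves (a) and (b).

For (c), let $y\notin Q$. The second term of (5) is $\kappa H(v/\delta)$ and contributes a nonnegative amount. With $w'=w-\sigma_A(v)$ and $e=\sigma_A(v)-D\sigma_A(v)v$, the first term contributes
$$\delta^{-1}\langle\nabla H(w'/\delta),w'+e\rangle\ge\delta^{-1}\|\nabla H(w'/\delta)\|_\infty\big(\|w'\|_\infty-\|e\|_1\big).$$
If $\|v\|\ge1/2$, then $e=0$. Otherwise $\|w\|_\infty>1$, so $\|w'\|_\infty>3/4$, while $\|e\|_1\le3\sqrt2/8<3/4$. In both cases the contribution is nonnegative. ∎

**Remark 1.** Lemma 3 is the central step. Agent 2 does not know $A$, so it prepares a route to $c(A,B)$ for every possible $A$, each on a separate sheet. Agent 1 penalizes every sheet except its own. Two sheets touch only where their routes agree.

### B. The Hard Objective

Fix the following functions.

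- $P$ is even and $C^\infty$, with $P=0$ on $[-1,1]$, $P''>0$ outside $[-1,1]$, and $P''=1$ outside $[-2,2]$. Put $F_0(u,y)=P(u)+\sum_lP(y_l)$.
- $S(u)=e^{-1/(u+1/2)}$ for $u>-1/2$, and $S(u)=0$ otherwise. All its derivatives are bounded, and $0\le S,S'\le1$. Put $s_0=\min_{[-1/4,2]}S'>0$.
- $\theta=\varphi\circ H$, where $\varphi$ is $C^\infty$ and nondecreasing, $\varphi(0)=0$, $0<\varphi(t)\le2t$ for $t>0$, and $\varphi=1$ on $[1,\infty)$.

Thus $\theta$ vanishes exactly on $Q$ and equals $1$ outside $2Q$. Also $\theta\le2H$ and $\langle\nabla\theta(y),y\rangle\ge0$. For $A\subseteq C$, let
$$\phi_A(y)=\frac12\sum_{c\in A}\big(1-\theta((y-c)/\rho)\big).$$

Level $j\ge1$ uses an integer $\nu_j$, with the associated $M_j,C_j,\rho_j,\kappa_j$. Put $r_1=1$, $\mathcal Z_1=\{0\}$, $r_{j+1}=r_j\rho_j$, and $\mathcal Z_{j+1}=\mathcal Z_j+r_jC_j$. By induction, the cubes $z+3r_jQ$, $z\in\mathcal Z_j$, are disjoint. Each such cube of a later level lies in some $z+\frac12r_jQ$ with $z\in\mathcal Z_j$. For $g$ supported in $3Q$, write
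$$[g]_j(y)=\sum_{z\in\mathcal Z_j}g((y-z)/r_j).$$

Agent 1 holds sets $A_j\subseteq C_j$, and agent 2 holds sets $B_j\subseteq C_j$. Define
$$\begin{aligned}g^1_j(u,y)&=\eta_jS((-1)^ju)\big(\tfrac12-[\phi_{A_j}]_j(y)\big)+a_j[\mu^1_{A_j}]_j(y),\\ g^2_j(u,y)&=\eta_jS((-1)^ju)\big(\tfrac12-[\phi_{B_j}]_j(y)\big)+a_j[\mu^2_{B_j}]_j(y).\end{aligned}\tag{6}$$
Let $F_j=F_0+\sum_{l\le j}(g^1_l+g^2_l)$ and $F=\lim_jF_j$. The local objectives are
$$f_i=\lambda\Big(F_0+N\sum_{j\ge1}g^i_j\Big)\quad(i=1,2),\qquad f_i=\lambda F_0\quad(i\ge3),\tag{7}$$
so that $f=\lambda F$.

When the pairs $(A_j,B_j)$ are valid, put
$$z_1=0,\quad z_{j+1}=z_j+r_jc(A_j,B_j),\quad U_j=z_j+r_jQ,\quad V_j=z_j+2r_jQ.$$
Then $V_{j+1}\subset U_j$, and these cubes shrink to a point $y^*$.

The amplitudes are chosen recursively. Let $\gamma_j$ be the infimum of $\|\nabla F_{j-1}(u,y)\|$ over all $u$, all $y\notin V_j$, and all valid pairs at the earlier levels. For a given $\zeta\in(0,1]$, set
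$$t_j=2^{-j-2}\min\{\zeta/N,\ \gamma_1,\dots,\gamma_j,\ s_0\eta_1,\dots,s_0\eta_{j-1}\}.\tag{8}$$
Now choose any $\nu_j\ge2$. The bumps in $[\phi_A]_j$ have disjoint supports. Hence the derivatives of orders $0,\dots,p$ of the first terms in (6) are bounded by $C_0\eta_jr_{j+1}^{-p}$, for a constant $C_0\ge1$ that is the same at all levels. Put
$$\eta_j=t_jr_{j+1}^p/(2C_0).$$
Finally, take $a_j\in(0,1]$ so small that the derivatives of orders $0,\dots,p$ of $g^1_j$ and $g^2_j$ are bounded by $t_j$, for all sets $A_j$ and $B_j$.

**Lemma 4.** All $\gamma_j$ are positive, so the recursion is well defined. If all pairs are valid, then:

1. $F$ is coercive. Its stationary points form the segment $[-1,1]\times\{y^*\}$, and they are global minimizers.
2. For $j\ge2$, there is $\Xi_j\in(0,2^{-j}]$, determined before $\nu_j$ is chosen, such that
$$\|\nabla F(u,y)\|\ge\Xi_jM_j^{-p/m}\quad\text{if }(-1)^ju\in[-\tfrac14,2]\text{ and }y\notin V_{j+1}.\tag{9}$$

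*Proof.* See Appendix B. ∎

### C. The Lower Bound

**Theorem 2.** Let $n\ge5$, $N\ge2$, $b\ge1$, and $\zeta\in(0,1]$. Let $R(K)>0$ satisfy $R(K)=o(K^{-p/(n-1)})$. There is a distribution on instances satisfying Assumptions 1 and 2 such that:

1. $f$ is coercive, and its stationary points form a segment of global minimizers.
2. The derivatives of $f_i-f$ of orders $0,\dots,p$ are bounded by $\zeta$.
3. For every graph and every protocol, with probability one, each agent $i$ whose iterates converge satisfies
$$\limsup_{K\to\infty}\frac{\min_{k\le K}\|\nabla f(x_i(k))\|}{R(K)}=\infty.\tag{10}$$

*Proof.* See Appendix C. ∎

By Fubini's theorem, each protocol fails almost surely on some fixed instance. The bound (10) concerns the best iterate, so it also applies to last iterates and to time-averaged gradient norms. It rules out instance-dependent constants as well.

**Corollary 1.** Under Assumptions 1–3, a protocol that always makes the agents converge to a common point with $\|\nabla f(x_i(k))\|^2=O(1/k)$ exists if and only if $n\le2p+1$. Under the assumptions of [1], the condition is $n\le5$.

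*Proof.* If $n\ge2p+2$, apply Theorem 2 with $R(K)=K^{-1/2}$. Otherwise add dummy variables to reach dimension $2p+1$, and apply Theorem 1. ∎

**Remark 2.** Slowly growing precision does not change the exponent. If round $k$ carries $k^{o(1)}$ bits, then $K$ rounds can be simulated by $K^{1+o(1)}$ one-bit rounds. Every rate $K^{-q}$ with $q>p/(n-1)$ thus remains impossible.

### D. The Importance of Local Updates

The rate in Theorem 1 does not depend on $p_1$. This gain requires an unbounded number of local updates per round.

**Corollary 2.** Let $n\ge5$, and fix $\tau$ and $a>0$. Consider a method in which agent 1 accesses $f_1$ only through $\tau$ evaluations of $(f_1,\nabla f_1)$ per round, each with error at most $k^{-a}$ in round $k$. For every $q>p_1/(n-1)$, there are an instance and admissible errors for which, almost surely, no agent has both convergent iterates and $\min_{k\le K}\|\nabla f(x_i(k))\|=O(K^{-q})$.

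*Proof.* Apply Theorem 2 to two parties of order $p_1$, with $b=1$ and $R(K)=K^{-q'}$, where $p_1/m<q'<q$. Call their objectives $h_1$ and $h_2$. Both parties simulate the entire method on $f_1=(h_1+h_2)/2$ and $f_2=\dots=f_N=0$.

By (7), each $h_i$ differs from the known function $\lambda F_0$ by a function with bounded value and gradient. An evaluation in round $k$ therefore costs $O(\log(k+1))$ bits, and $K$ rounds of the method take $O(K\log K)$ rounds of the simulation. A convergent agent with rate $O(K^{-q})$ would give convergent iterates with rate $O(R)$, which has probability zero by Theorem 2. ∎

For example, let $p_1=2$ and $n=2p+1$. A fixed $\tau$ cannot improve on the exponent $2/(n-1)$, whereas Algorithm 1 attains $1/2$.

## VI. Comparisons with Existing Works

**Table I. Guarantees in the nonconvex setting**

| Result | Convergent iterates? | KL assumption? | Gradient norm after $K$ rounds |
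|---|---|---|---|
| LED [2], K-GT [3] | Not guaranteed | No | $O(K^{-1/2})$ for the network average, best iterate |
| MILE [1] | Not guaranteed | No | $O(K^{-1/2})$ for each agent, best iterate |
| Gradient tracking [7] | Yes | Yes | Depends on the KL exponent |
| Theorem 1 | Yes, to a global minimizer | No | $O(K^{-p/(n-1)})$, last iterate |
| Theorem 2, all protocols | Required | No | No prescribed rate $o(K^{-p/(n-1)})$ |

### A. Convergence to a Common Point

Theorem 2 is consistent with the time-averaged bounds proved in [1]. It shows that no finite-precision protocol can strengthen them to convergence at the same rate when $n\ge6$. The counterexamples in [4], [5] concern specific methods, whereas one distribution here defeats all protocols.

### B. Lower Bounds

Without the convergence requirement, the first-order oracle complexity of finding an $\epsilon$-stationary point is $\Theta(\epsilon^{-2})$ in high dimension [12]. This was recently shown in every fixed dimension $n\ge7$ [13]. Such results count evaluations, which are free in Definition 1.

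The closest communication result is that of Babichenko, Dobzinski, and Nisan [14], who prove that finding a local optimum of a sum of two privately held functions on a graph is hard. We share their idea of a path that appears only in the sum. For smooth functions, an approximate stationary point costs only polynomially many bits. The exponent $(n-1)/p$ comes from the requirement that the iterates converge.

### C. Upper Bounds

Algorithm 1 uses several known ideas. Starting descent from a coarse global search is due to Vavasis [15]. Trapping descent with $(n-1)$-dimensional walls is due to Bubeck and Mikulincer [16]. Hollender and Zampetakis [17] refined it to $O(\epsilon^{-(n-1)/2})$ queries for one target accuracy on a cube. For $p=2$, the correction in (2) is of the type used in DANE [18]. Step 2 is the classical leftmost-branch selection.

Our use of these tools coordinates all accuracies so that the outputs converge. Replacing queries by sketches removes the logarithmic cost of rounding and the dependence on $p_1$.

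## VII. Conclusion

For $n\ge\max\{5,p\}$, the optimal gradient rate among protocols that converge to a common point is $K^{-p/(n-1)}$, where $p$ is the smoothness order of the second least smooth agent. In high dimension, a common limit at the usual rate needs more than finite-order smoothness and small heterogeneity, however many local updates are allowed.

The results are asymptotic, and the hard rounds in Theorem 2 are very sparse. Algorithm 1 shows that the bound is sharp, but its local computation is exponential in $n$. We have not determined the optimal exponent for $n\le4$ or for $p>n$.

## Appendix A: Proof of Theorem 1

Every phase terminates by Lemmas 1 and 2, and the agents agree by construction. Consider phases so late that $[-s,s]^n$ meets $\mathcal X^*$. Then $|\hat f^*-f^*|\le\Delta$. Hence $G_s$ contains $\mathcal X^*\cap[-s,s]^n$, and $f\le f^*+4\Delta$ on $G_s$. Every starting point in Step 4 satisfies $f\le f^*+6\Delta$.

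*Convergence.* Let $E_0^*$ be the first unit cube that meets $\mathcal X^*$, and let $E_{j+1}^*$ be the first subcube of $E_j^*$ that meets $\mathcal X^*$. Since $\mathcal X^*$ is closed, these cubes shrink to a point $x^*\in\mathcal X^*$.

At each level, only finitely many cubes precede $E_j^*$. On each of them $\min f>f^*$, so they eventually miss $G_s$. By induction on $j$, we have $E_j=E^*_j$ for all large $s$.

Fix $j$ and let $s$ be large. There are two cases.

- If $\partial E_j^*$ misses $\mathcal X^*$, then $f(z)\le f^*+4\Delta<\min_{\partial E_j^*}f$. By Lemma 2, the descent from $z$ stays in $E_j^*$.
- Otherwise $f(z_j)\le f^*+2^{1-j}\epsilon\le f^*+2\Delta$. Hence $\hat f(z_j)\le\hat f^*+4\Delta$, and Step 4 uses $z_j$. By Lemma 2, this descent has length at most $8\cdot2^{-j}$.

In both cases $\|w_s-z\|\le(\sqrt n+8)2^{-j}$. Also $\|z-x^*\|\le\sqrt n\,2^{-j}$. Since $j$ is arbitrary, $w_s\to x^*$.

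*Rate.* We count the bits of phase $s$. By Lemma 1, Step 1 costs
$$O\big(s^{n+1}+s^n\epsilon^{-(n-3/2)/p}\big)=O(\epsilon^{-m/p}).$$
Announcing and sketching the faces in Step 3 costs
$$\sum_{j=0}^sO\Big(s+\big(2^{-j(p-1)}/\epsilon\big)^{m/p}\Big)=O(\epsilon^{-m/p}).$$
Step 4 runs at most $s+2$ descents, each with at most $1+48\Delta/(\epsilon\varrho)$ anchors. Every anchor has norm $2^{O(s)}$, so it costs $O(s)$ bits together with the replies. The total is $O(s^2\epsilon^{-3/(2n)-1/(p-1)})$. This is $O(\epsilon^{-m/p})$, because
$$\frac3{2n}+\frac1{p-1}\le\frac3{2p}+\frac2p<\frac4p\le\frac mp.$$
Step 5 costs $O(s)$ bits. Relaying multiplies all counts by a constant, so phase $s$ ends by round $O(2^{sm/p})$.

If $s$ is the last phase completed by round $k$, then $k=O(2^{(s+1)m/p})$. Lemma 2 and the rounding in Step 5 give $\|\nabla f(x_i(k))\|\le\frac94\,2^{-s}=O(k^{-p/m})$. ∎

## Appendix B: Proof of Lemma 4

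Write $\Theta_j=1-[\phi_{A_j}+\phi_{B_j}]_j$ and $\mu_j=[\mu^1_{A_j}+\mu^2_{B_j}]_j$, so that
$$F_j=F_{j-1}+\eta_jS((-1)^ju)\Theta_j(y)+a_j\mu_j(y).$$
For a valid pair, $\Theta_j=\theta((y-z_{j+1})/r_{j+1})$ on $V_{j+1}$. Moreover, $\Theta_j\ge1/2$ on $V_j\setminus V_{j+1}$, and $\Theta_j=1$ near $V_j\setminus U_j$.

We prove by induction on $j\ge0$ that

- (i) $\nabla F_j=(P'(u),0)$ for $y\in U_{j+1}$;
- (ii) $\langle\nabla_yF_j,y-z_{j+1}\rangle>0$ for $y\in V_{j+1}\setminus U_{j+1}$;
- (iii) $\gamma_{j+1}>0$.

These are clear for $j=0$. Assume them for $j-1$. On $U_{j+1}$, the functions $\Theta_j$, $\nabla\Theta_j$, and $\nabla\mu_j$ vanish, which gives (i). For $y\in V_{j+1}\subset U_j$, Lemma 3(b) gives
$$\langle\nabla_yF_j,y-z_{j+1}\rangle\ge a_j\kappa_jH\Big(\frac{y-z_{j+1}}{r_{j+1}}\Big)\ge\frac{a_j\kappa_j}2\Theta_j(y),\tag{11}$$
which implies (ii).

For (iii), we check that $\nabla F_j\ne0$ whenever $y\notin U_{j+1}$. Put $u'=(-1)^ju$.

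- If $y\notin V_j$, then $\|\nabla F_j\|\ge\gamma_j-2t_j>0$.
- If $y\in V_j\setminus U_j$, then $\langle\nabla_yF_j,y-z_j\rangle>0$, by (ii) for $j-1$ and Lemma 3(c).
- If $y\in U_j\setminus U_{j+1}$ and $u'>-1/2$, then $(-1)^j\partial_uF_j=P'(u')+\eta_jS'(u')\Theta_j(y)>0$.
- If $y\in U_j\setminus U_{j+1}$ and $u'\le-1/2$, then $\nabla_yF_j=a_j\nabla\mu_j\ne0$, by Lemma 3(a).

The closure of the complement of $V_{j+1}$ misses $U_{j+1}$. Also $\|\nabla F_j\|\to\infty$ at infinity, and there are finitely many choices of pairs up to level $j$. Thus $\gamma_{j+1}>0$, and the induction is complete.

By (8), the series defining $F$ converges together with its derivatives up to order $p$, and
$$\|\nabla(F-F_{j-1})\|\le\gamma_j/2,\qquad\|\nabla(F-F_j)\|\le s_0\eta_j/4.\tag{12}$$

*Part 1.* By (12), $\|\nabla F\|\ge\gamma_j/2$ for $y\notin V_j$. Every stationary point therefore has $y=y^*$. There $\nabla F=(P'(u),0)$ by (i), so the stationary set is the stated segment. Since $F-F_0$ is bounded, $F$ is coercive and attains its minimum on this segment, on which it is constant.

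*Part 2.* Let $(u,y)$ be as in (9). If $y\notin V_j$, then $\|\nabla F\|\ge\gamma_j/2\ge\eta_j$.

Otherwise $y\in V_j\setminus V_{j+1}\subset U_{j-1}$. By (i) for $j-2$ and by (12),
$$(-1)^j\partial_uF\ge P'(u')-\eta_{j-1}\Theta_{j-1}(y)+\frac{s_0\eta_j}2-\frac{s_0\eta_j}4\ge\frac{s_0\eta_j}4-\Theta_{j-1}(y).$$
If $\Theta_{j-1}(y)\le s_0\eta_j/8$, this gives $\|\nabla F\|\ge s_0\eta_j/8$.

If $\Theta_{j-1}(y)>s_0\eta_j/8$, then $y\in V_j\setminus U_j$. There level $j$ contributes a nonnegative amount to $\langle\nabla_yF,y-z_j\rangle$, by Lemma 3(c). Later levels are locally constant in $y$. Hence (11) for $j-1$ gives
$$2\sqrt m\,\|\nabla F\|\ge\langle\nabla_yF,y-z_j\rangle\ge a_{j-1}\kappa_{j-1}s_0\eta_j/16.$$

In all cases $\|\nabla F\|\ge a_{j-1}\kappa_{j-1}s_0\eta_j/(32\sqrt m)$. Since $r_{j+1}=r_jM_j^{-1/m}/8$, we obtain (9) with
$$\Xi_j=\frac{a_{j-1}\kappa_{j-1}s_0\,t_j\,r_j^p}{64\sqrt m\,C_0\,8^p}.$$
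This number is at most $2^{-j}$ and does not depend on $\nu_j$. ∎

## Appendix C: Proof of Theorem 2

### A. Supporting Lemma

We use the lower bound for set disjointness [19], [20]. Suppose that two parties hold $X,Y\subseteq\{1,\dots,\ell\}$ with $|X\cap Y|\le1$. Any public-coin protocol that decides whether $X\cap Y=\emptyset$, with error at most $1/3$ on every such input, needs $\Omega(\ell)$ bits.

Let $\mathcal D_M$ be the uniform distribution on valid pairs with $|A|=|B|=\ell:=\lfloor M/4\rfloor$.

**Lemma 5.** For every $\alpha\in(0,1)$, there is $\beta>0$ such that the following holds for all large $M$. Suppose that two parties holding $(A,B)\sim\mathcal D_M$ exchange at most $\beta M$ bits, using public coins. Each then privately lists at most $\beta M$ elements. The probability that $c(A,B)$ appears on either list is at most $\alpha$.

*Proof.* Suppose that the probability exceeds $\alpha$, and let $(X,Y)$ be a disjointness input. Pad $X$ and $Y$ to size $\ell$ from two disjoint reserves of $\ell$ new elements. Then apply a public random permutation of all $M$ elements. If $X$ and $Y$ intersect, the resulting pair has distribution $\mathcal D_M$.

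Run the protocol. Each party then sends those listed elements that lie in its own set, and the other reports whether it holds one of them. For $\beta\le1/2$, the total cost is at most $(\beta+2h(\beta))M+4$ bits, where $h$ is the binary entropy.

This test never accepts disjoint sets, and it accepts intersecting sets with probability above $\alpha$. Repeating it $\lceil2/\alpha\rceil$ times gives error at most $e^{-2}<1/3$. For small $\beta$ and large $M$, the total cost contradicts the $\Omega(\ell)$ bound. ∎

### B. Proof of the Theorem

*The distribution.* Take $\nu_1=2$. For $j\ge2$, let $\beta_j$ be given by Lemma 5 with $\alpha=2^{-j}$, and put $K_j=\lfloor\beta_jM_j/(2Nb)\rfloor$. Both $\beta_j$ and $\Xi_j$ are fixed before $\nu_j$ is chosen. Since $R(K)=o(K^{-p/m})$, we can take $\nu_j$ so large that Lemma 5 applies, $K_j\ge j$, and
$$\Xi_jM_j^{-p/m}\ge jR(K_j).\tag{13}$$
Draw the pairs $(A_j,B_j)\sim\mathcal D_{M_j}$ independently, and define the objectives by (7).

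*Parts 1 and 2.* Every derivative of $F_0$ of order at least two is bounded, and $\sum_jt_j\le\zeta/(4N)$. Hence a small fixed $\lambda\in(0,1]$ gives $f_1,f_2\in\mathcal S_p\subseteq\mathcal S_{p_1}$, and $f_i\in\mathcal S_{p_i}$ for $i\ge3$. This holds for all sets, valid or not. The same bound on $\sum_jt_j$ proves Part 2. Lemma 4 gives Part 1 and Assumption 2.

*The channels are not found in time.* Fix a protocol and $j\ge2$. Let $\mathcal E_j$ be the event that some iterate $x_i(k)$ with $k\le K_j$ has its $y$-component in $V_{j+1}$.

Two parties holding $A_j$ and $B_j$ can simulate the first $K_j$ rounds. They draw the seed and the pairs of all other levels from public coins. The first party simulates agent 1, and the second simulates all other agents. They exchange at most $2NbK_j\le\beta_jM_j$ bits.

Both parties know $z_j$. For each iterate $(u,y)$ that it simulates, a party lists the element $c\in C_j$ with $y\in z_j+r_j(c+2\rho_jQ)$, if there is one. Each list has at most $NK_j\le\beta_jM_j$ elements. On $\mathcal E_j$, one of the lists contains $c(A_j,B_j)$. Lemma 5 gives $\Pr(\mathcal E_j)\le2^{-j}$.

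By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_j$ occur. Fix such an outcome. No iterate has $y=y^*$, so every iterate has a nonzero gradient.

*Part 3.* Suppose that $x_i(k)=(u(k),y(k))$ converges. If its limit is not stationary, then $\inf_k\|\nabla f(x_i(k))\|>0$, and (10) follows.

Otherwise the limit is $(u^\infty,y^*)$ with $|u^\infty|\le1$. Restrict $j$ to a parity for which $(-1)^ju^\infty\ge0$. There is $k_0$ such that $(-1)^ju(k)\in[-1/4,2]$ for all $k\ge k_0$. For all large $j$ of this parity, (9) gives
$$\|\nabla F(x_i(k))\|\ge\Xi_jM_j^{-p/m}\qquad(k_0\le k\le K_j).$$
The right side tends to zero, so for large $j$ the inequality also holds for the finitely many $k<k_0$. By (13),
$$\min_{k\le K_j}\|\nabla f(x_i(k))\|\ge\lambda jR(K_j)$$
for infinitely many $j$. This proves (10). ∎
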